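# Counting Suffices: A Short Proof of the Tesseract PAC Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based multi-agent reinforcement learning requires estimates of rewards and transitions over an exponentially large joint action space. Mahajan et al. (2021a) give a PAC bound for this task when the model consists of low-rank tensors. Their proof combines tensor completion, a spectral method of moments and confidence boosting. We prove the same statement using sample averages, Hoeffding's inequality and the fact that transition probabilities sum to one. The proof covers any number of agents and needs no symmetry, orthogonality or incoherence. One further application of Hoeffding's inequality gives low-rank estimates whose sample cost is optimal in the size of the action set, up to logarithms. The matching lower bound also clarifies the original statement: the quantities multiplying its $|U|^{n/2}$ cannot all stay bounded as $|U|$ grows.

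## 1 Introduction

A team of $n$ agents with $|U|$ actions each has $|U|^n$ joint actions. The Tesseract framework (Mahajan et al., 2021a) treats functions of the joint action as tensors of low rank. Its main theoretical result, Theorem 2 of that paper, concerns a policy that plays every joint action with probability at least a prescribed $\Delta$. It states that the reward and transition tensors can be learnt to Frobenius error $\epsilon$ from $O(|U|^{n/2})$ samples, up to a polynomial in the accuracy, confidence, rank and spectral parameters.

The original proof has three parts. Rewards are recovered by the completion theorem of Jain & Oh (2014), followed by a clustering step that boosts the confidence. Transitions are recovered by the method of moments of Anandkumar et al. (2012). A burn-in argument handles the trajectory. The proof is written for symmetric orthogonal tensors with $n=3$, and gives references for the other cases.

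We show that neither tensor algorithm is needed. The transition tensors leaving a state sum to the all-ones tensor, so their weights already control the number of joint actions. Estimating each entry separately therefore fits within the stated budget. The contributions are:

1. An elementary and complete proof of the PAC bound (Lemma 1 and Theorem 1). Nothing else in the paper is needed for it.
2. A second short proof that returns rank-$k$ estimates and is nearly optimal (Theorem 2).
3. A lower bound that delimits what any version of the statement can assert (Theorem 3).

## 2 Background

**Multi-agent MDPs.** The state set $S$ and the action set $U$ are finite, with $|U|\ge2$. At step $t$ the team draws $\mathbf u_t\in U^n$ from $\pi(\cdot|s_t)$ and observes an *outcome* $(r_t,s_{t+1})\in[0,1]\times S$. Given the past, the law of the outcome depends only on the *pair* $(s_t,\mathbf u_t)$. A sample is one step of a single trajectory, which may start anywhere.

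**Model tensors.** The tensor $\hat R(s)$ lists the mean rewards at $s$, and $\hat P(s,s')$ lists the probabilities $P(s'|s,\mathbf u)$. Both are indexed by $\mathbf u\in U^n$. There are at most $2|S|^2$ of these *model tensors*. A CP decomposition writes a tensor as $\sum_r w_r\,v_{r,1}\otimes\dots\otimes v_{r,n}$, with unit vectors $v_{r,i}$ and weights $w_r\ge0$.

**The Tesseract bound.** The hypothesis on the policy is $\pi(\mathbf u|s)\ge\Delta>0$ for all $s,\mathbf u$, where

$$
\Delta=\frac{A}{|U|^{n/2}},\qquad A=\max_s\; C_1\mu_s^6k^5\Big(\frac{w_s^{\max}}{w_s^{\min}}\Big)^4(\log|U|)^4\log\frac{3k\|\hat R(s)\|_F}{\epsilon}. \tag{1}
$$

Here $k$ bounds the ranks and $C_1>0$ is problem dependent. The quantities $\mu_s,w_s^{\max},w_s^{\min}$ are the coherence and the extreme weights of $\hat R(s)$. The conclusion is that estimates can be computed which, with probability at least $1-\delta$, satisfy

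$$
\|\bar R(s)-\hat R(s)\|_F\le\epsilon,\qquad\|\bar P(s,s')-\hat P(s,s')\|_F\le\epsilon\qquad\text{for all }s,s'. \tag{2}
$$

The number of samples is to be $O(|U|^{n/2})$ and polynomial in $1/\delta$, $1/\epsilon$, $k$ and the relevant spectral properties of the dynamics.

The original proof identifies these properties. Its sample count contains a mixing time and the term $2N_2/\Delta$. After substituting the accuracy $\epsilon'$ chosen there, this term is of order

$$
|U|^{n/2}\cdot\frac{n^4k^{12}|S|^2\mu^4w^4\log^2(3|S|/\delta)}{A\,\rho_{\min}\,\delta^2\epsilon^2}. \tag{3}
$$

In (3), $\mu$ and $w$ are the coherence and the largest weight of the transition tensors, and $\rho_{\min}$ is the least stationary probability. Our bound uses no parameters beyond these.

**Hoeffding's inequality** (Hoeffding, 1963). If $Z_1,\dots,Z_L$ are independent and $Z_i$ lies in an interval of length $c_i$, then for $x>0$,

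$$
\Pr\Big[\sum_i(Z_i-\mathbb EZ_i)\ge x\Big]\le\exp\Big(-2x^2\Big/\sum_ic_i^2\Big).
$$

## 3 Methodology

Fix an integer $m$ and keep the first $m$ outcomes seen at each pair $(s,\mathbf u)$. The **averaging estimator** sets $\bar R(s)(\mathbf u)$ to the average of their rewards. It sets $\bar P(s,s')(\mathbf u)$ to the fraction of them that move to $s'$. This takes one pass over the data.

For the analysis, draw in advance an infinite i.i.d. list of outcomes for each pair, independently across pairs. Let the $j$th visit to a pair read the $j$th item of its list. The resulting trajectory has the correct law. We define the averages from the first $m$ items of each list, so they are averages of independent variables. The learner can compute them as soon as every pair has been visited $m$ times.

## 4 Analysis

We work under the assumptions of Mahajan et al. (2021a), with their two rank assumptions merged. Throughout, $\epsilon>0$ and $0<\delta<1$.

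**Assumption 1.** Every model tensor has a CP decomposition with at most $k$ terms. We write $w$ for the largest weight in these decompositions.

**Assumption 2.** The state chain under $\pi$ is ergodic, with stationary law $\rho$ and $\rho_{\min}=\min_s\rho(s)>0$.

Let $t_{\rm mix}$ be the least $t$ such that, from every initial state, the law of $s_t$ is within $\rho_{\min}/4$ of $\rho$ in total variation. This is the mixing time used in the original proof. Put $\tau=t_{\rm mix}+1$.

### 4.1 The PAC bound

**Lemma 1 (Coverage).** *Suppose $\pi(\mathbf u|s)\ge\Delta>0$ for all $s,\mathbf u$. With probability at least $1-\delta/2$, every pair is visited at least $m$ times within*

$$
N(m)=\frac{4m\tau}{\rho_{\min}\Delta}\log\frac{2m|S||U|^n}{\delta}
$$

*steps.*

*Proof.* Consider $\tau$ consecutive steps and condition on all earlier ones. The last of these $\tau$ steps visits a given pair with probability at least $\rho_{\min}\Delta/2$. Let $b=\big\lceil\frac{2}{\rho_{\min}\Delta}\log\frac{2m|S||U|^n}{\delta}\big\rceil$. A block of $b\tau$ steps then misses the pair with probability at most

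$$
(1-\rho_{\min}\Delta/2)^b\le\frac{\delta}{2m|S||U|^n}.
$$

Take a union bound over $m$ consecutive blocks and all $|S||U|^n$ pairs. The blocks use $mb\tau\le N(m)$ steps. ∎

**Theorem 1 (The Tesseract PAC bound).** *Suppose $\pi(\mathbf u|s)\ge\Delta>0$ for all $s,\mathbf u$, with $\Delta$ as in (1). Put $B=k|S|w$ and*

$$
m=\Big\lceil\frac{B^2}{2\epsilon^2}\log\frac{8|S|^2B^2}{\delta}\Big\rceil,\qquad N_0=|U|^{n/2}\cdot\frac{4m\tau}{A\rho_{\min}}\log\frac{2m|S|B^2}{\delta}.
$$

*Given at least $N_0$ samples, the averaging estimator satisfies (2) with probability at least $1-\delta$.*

*Proof.* For any $s$, the sum $\sum_{s'}\hat P(s,s')$ is the all-ones tensor, whose norm is $|U|^{n/2}$. It is also a sum of at most $k|S|$ rank-one tensors, each of norm at most $w$. By the triangle inequality,

$$
|U|^{n/2}\le B. \tag{4}
$$

Hence $N_0\ge N(m)$. By Lemma 1, all the averages are observed, except with probability $\delta/2$.

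Each entry of each estimate is an average of $m$ independent $[0,1]$-valued variables with the correct mean. By Hoeffding's inequality, its error exceeds $\epsilon/B$ with probability at most

$$
2e^{-2m\epsilon^2/B^2}\le\frac{\delta}{4|S|^2B^2}.
$$

There are at most $2|S|^2|U|^n\le2|S|^2B^2$ entries. So all errors are at most $\epsilon/B$, except with probability $\delta/2$. In that case every Frobenius error is at most $|U|^{n/2}\epsilon/B\le\epsilon$. ∎

For $\epsilon\le1$, Theorem 1 gives

$$
N_0=\tilde O\Big(|U|^{n/2}\cdot\frac{\tau\,k^2|S|^2w^2}{A\,\rho_{\min}\,\epsilon^2}\Big),
$$

where $\tilde O$ hides logarithms. This is the asserted form. Compared with (3), $k^{12}w^4$ becomes $k^2w^2$, the factor $n^4\mu^4$ disappears, and $1/\delta$ enters only through logarithms. The proof uses $w$ only for the transition tensors. Appendix B bounds $1/A$ and shows how to make $\tau$ enter additively.

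The averages form a transition kernel, so the policy evaluation bound of Mahajan et al. (2021a, Theorem 3) follows with no renormalisation.

**Corollary 1.1.** *Suppose the averages satisfy (2). For any policy and any discount $\gamma\in[0,1)$, the true and estimated action values satisfy*

$$
\|Q-\bar Q\|_\infty\le\frac{\gamma|S|\epsilon}{2(1-\gamma)^2}+\frac{\epsilon}{1-\gamma}.
$$

The proof is in Appendix A.1.

### 4.2 Low-rank estimates

Inequality (4) shows that the weights, both in (3) and in Theorem 1, carry a dependence on $|U|^n$. We next give a bound in which they appear only inside logarithms.

Let $q=\lceil2nkw|U|^{n/2}/\epsilon\rceil$. Let $\mathcal F$ be the set of tensors $w\sum_{r=1}^kx_{r,1}\otimes\dots\otimes x_{r,n}$ in which every coordinate of every $x_{r,i}$ lies in $[-1,1]\cap q^{-1}\mathbb Z$. Then $|\mathcal F|\le(2q+1)^{kn|U|}$. The **projected estimator** replaces each tensor of averages by a nearest member of $\mathcal F$ in Frobenius norm.

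**Theorem 2 (Rank-$k$ estimates).** *Suppose $\pi(\mathbf u|s)\ge\Delta>0$ for all $s,\mathbf u$, and put*

$$
m=\Big\lceil\frac8{\epsilon^2}\Big(kn|U|\log(2q+1)+\log\frac{4|S|^2}{\delta}\Big)\Big\rceil.
$$

*Given at least $N(m)$ samples, the projected estimator satisfies (2) with probability at least $1-\delta$. For $\epsilon\le1$,*

$$
N(m)=\tilde O\Big(\frac{\tau\,kn|U|}{\rho_{\min}\Delta\,\epsilon^2}\Big).
$$

*Proof.* Fix a model tensor $T$, and let $X$ be its tensor of averages. In the decomposition of $T$, absorb $w_r/w$ into the first factor of each term and round all coordinates to the grid. A product of $n$ numbers in $[-1,1]$ moves by at most $n/q$. This gives $F_0\in\mathcal F$ with

$$
b:=\|F_0-T\|_F\le|U|^{n/2}kwn/q\le\epsilon/2.
$$

Take any $F\in\mathcal F$ with $a:=\|F-T\|_F>\epsilon$. If $\|X-F\|_F\le\|X-F_0\|_F$, then expanding the squares gives

$$
2\langle X-T,F-F_0\rangle\ge a^2-b^2=(a-b)(a+b)\ge\tfrac\epsilon2\|F-F_0\|_F.
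$$

So $\langle X-T,V\rangle\ge\epsilon/4$ for the fixed unit tensor $V=(F-F_0)/\|F-F_0\|_F$.

This inner product is a sum of independent centred terms, $m$ for each $\mathbf u$, with ranges of length $|V(\mathbf u)|/m$. The squared lengths sum to $1/m$. By Hoeffding's inequality, the event has probability at most $e^{-m\epsilon^2/8}$. A union bound over $F$ and $T$ gives $2|S|^2|\mathcal F|e^{-m\epsilon^2/8}\le\delta/2$. Lemma 1 accounts for the other $\delta/2$. ∎

Since $n|U|\le|U|^n\le B^2$, this is a second proof of the Tesseract bound. Unlike averaging, the projection needs upper bounds on $k$ and $w$, and we do not claim that it runs in polynomial time.

### 4.3 Limits on the sample size

**Theorem 3 (Lower bound).** *Let $1\le j\le n$, $0<\Delta\le|U|^{-n}$ and $0<\epsilon\le|U|^{n/2}/16$. There are a product policy $\pi\ge\Delta$ and a family of two-state MDPs, with constant reward, $\rho_{\min}\ge1/4$, $\tau\le2$ and ranks at most $|U|^{j-1}$, such that the following holds. Any estimator that uses*

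$$
N\le\frac{|U|^j}{700\,\Delta\,\epsilon^2}
$$

*samples violates (2) with probability at least $1/7$ on some member of the family. For $j=1$, all entries of all unit factors are at most $3/\sqrt{|U|}$ in absolute value.*

The proof is in Appendix A.2. The range of $\Delta$ is no restriction, since $\pi\ge\Delta$ forces $\Delta\le|U|^{-n}$. For these instances, each such $\Delta$ arises in (1) from a suitable $C_1$.

The case $j=1$ shows that Theorem 2 is optimal in $|U|$, $\Delta$ and $\epsilon$ up to logarithms, for fixed $n$ and $k$. It also shows that more than $|U|^{n+1}/(700\epsilon^2)$ samples can be necessary at rank one, with incoherent factors and immediate mixing. The Tesseract bound is thus true with parameter dependence such as that in (3). It is false if read as a guarantee that a vanishing fraction of $|U|^n$ samples suffices, and Mahajan et al. (2021a) suggest that reading in their discussion of it.

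Low rank nevertheless gives an exponential saving. By the case $j=n$, unstructured models need order $|U|^n/(\Delta\epsilon^2)$ samples. Theorem 2 replaces $|U|^n$ by $kn|U|$, up to logarithms and the chain parameters.

## 5 Related Work

Mahajan et al. (2021b) restate the theorem for factored action spaces and refer to the original proof, which is the only earlier proof we know. Van der Vaart et al. (2021) study a related model experimentally. The expression (1) comes from Jain & Oh (2014), where it bounds the probability that each entry is revealed. Those probabilities need not sum to one, whereas the probabilities of a policy do.

Our probabilistic tools are standard. The closest precedent for Lemma 1 and the averaging estimator is Kearns & Singh (1998), who use a mixing policy to sample all state-action pairs. The lists of outcomes go back at least to Billingsley (1961). Banerjee et al. (2022) analyse count estimators for general controlled chains. The contribution of Theorem 1 is the observation (4), which makes this classical approach sufficient for the Tesseract bound.

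Theorem 2 is least squares over a finite net. Discretised CP factors are used in this way, with a likelihood loss, by Jain et al. (2017). Minimax bounds for low-rank tensors with independent binary entries are given by Wang & Li (2020) and Zhou & Zhu (2026), so the rate $kn|U|$ is the expected one. Navarro et al. (2027) estimate Markov chains whose low-rank structure lies in the states. Theorem 3 uses the hypercube method of Assouad (1983).

## 6 Conclusions & Future Work

The Tesseract PAC bound follows from a coverage estimate, a triangle inequality and Hoeffding's inequality. Projecting the same averages onto a low-rank grid gives a nearly optimal sample size. We have not determined whether a polynomial-time estimator attains the bound of Theorem 2, or what the optimal dependence on $k$ and $n$ is.

## A Additional Proofs

### A.1 Proof of Corollary 1.1

The true state values $V$ lie in $[0,1/(1-\gamma)]$. Both kernels have rows summing to one, so we may subtract $1/(2(1-\gamma))$ from $V$ to obtain

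$$
\Big|\sum_{s'}(P-\bar P)(s'|s,\mathbf u)V(s')\Big|\le\frac{|S|\epsilon}{2(1-\gamma)}.
$$

Subtracting the two Bellman equations gives

$$
\|Q-\bar Q\|_\infty\le\epsilon+\frac{\gamma|S|\epsilon}{2(1-\gamma)}+\gamma\|Q-\bar Q\|_\infty.
$$

Rearranging proves the claim. ∎

### A.2 Proof of Theorem 3

*The policy.* Fix $a_0\in U$. Agent 1 plays each $a\ne a_0$ with probability $\Delta|U|^{n-1}$, and plays $a_0$ otherwise. The other agents play uniformly. Every joint action with $u^1\ne a_0$ has probability $\Delta$, and the rest have probability at least $\Delta$.

*The family.* Group the joint actions with $u^1\neq a_0$ into cells according to $(u^1,\dots,u^j)$. There are $d\ge|U|^j/2$ cells, each of size $c=|U|^{n-j}$. Put $\alpha^2=8\epsilon^2/(cd)$, so that $\alpha\le1/4$.

Let $S=\{0,1\}$, let $s_0=0$, and let the reward be $1$. For $\theta\in\{\pm1\}^d$ and both states $s$, set $P(1|s,\mathbf u)=\frac12+\alpha\theta_i$ on cell $i$, and $P(1|s,\mathbf u)=\frac12$ when $u^1=a_0$.

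The transition tensors depend on only $j$ coordinates, so their ranks are at most $|U|^{j-1}$. Their entries lie in $[1/4,3/4]$, which gives the bound on $\rho_{\min}$ and, for $j=1$, the bound on the factors. Nothing depends on the current state, so $\tau\le2$ and the observations $(\mathbf u_t,s_{t+1})$ are i.i.d.

*Testing one sign.* Suppose $\theta$ and $\theta'$ differ in one cell. A sample falls in that cell with probability $c\Delta$. We use $\mathrm{KL}(\mathrm{Ber}(p)\|\mathrm{Ber}(p'))\le(p-p')^2/(p'(1-p'))$. The divergence between the two laws of the data is then at most

$$
Nc\Delta\,\frac{4\alpha^2}{3/16}=\frac{512\,N\Delta\epsilon^2}{3d}\le\frac12.
$$

By Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}\le1/2$. So for uniformly random $\theta$, any guess of $\theta_i$ is wrong with probability at least $(1-\mathrm{TV})/2\ge1/4$.

*From signs to error.* Given an estimate $\bar P(0,1)$, guess $\theta_i=1$ exactly when its average over cell $i$ exceeds $1/2$. Let $H\le d$ be the number of wrong guesses. Since $\mathbb EH\ge d/4$, we have $\Pr[H>d/8]\ge1/7$. The same inequality then holds for some fixed $\theta$.

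On a wrongly guessed cell, the average is off by at least $\alpha$. By Cauchy–Schwarz, that cell contributes at least $c\alpha^2$ to the squared error. Thus $H>d/8$ implies $\|\bar P(0,1)-\hat P(0,1)\|_F^2>c\alpha^2d/8=\epsilon^2$. ∎

## B Discussion

**The factor $1/A$.** Both (3) and Theorem 1 contain $1/A$, because both divide by $\Delta$. Theorem 3 shows that this division is unavoidable. If $\epsilon\le k\|\hat R(s)\|_F$ for some $s$, then (1) gives $1/A\le5/(C_1\mu_s^6)$.

**Removing the weights.** Summing $\pi(\mathbf u|s)\ge\Delta$ over $\mathbf u$ gives $|U|^{n/2}\le1/A$. The proof of Theorem 1 uses $B$ only through (4), so it also holds with $B=1/A$. If one treats $A$ as a problem-dependent constant, the bound is therefore $O(|U|^{n/2})$ with no dependence on $w$. Taking $B=|U|^{n/2}$ shows that the averaging estimator need not know $k$ or $w$.

**Additive mixing time.** The mixing time is additive in the original sample count. The same can be arranged here, up to a factor $1/\rho_{\min}$ and a logarithm. Fix a pair $(s,\mathbf u)$. From any state, the expected time to reach $s$ is at most $2\tau/\rho_{\min}$. Excursions from $s$ are i.i.d. and have mean length $1/\rho(s)$, by Kac's formula. Each begins with $\mathbf u$ with probability at least $\Delta$. By Wald's identity, the expected time to visit the pair $m$ times is at most

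$$
h=\frac{2\tau}{\rho_{\min}}+\frac{m}{\rho_{\min}\Delta}.
$$

By Markov's inequality, each block of $\lceil2h\rceil$ steps contains $m$ such visits with conditional probability at least $1/2$. A union bound over pairs shows that Lemma 1 also holds with $N(m)=\lceil2h\rceil\,\lceil\log_2(2|S||U|^n/\delta)\rceil$.
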